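# Minimum of Means for Robust Density Estimation: Optimal Rates and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust density estimation asks how accurately a density can be recovered when a proportion $\varepsilon$ of the sample consists of outliers. Wen, Betken and Huang introduced an exponent $\beta\in[0,1]$ that describes how spread out the outliers are, and bounded the uniform error of a median of forests for $\alpha$-Hölder densities. Since outliers can only increase local counts, we use a penalized minimum in place of a median. Without knowing $\varepsilon$ or $\beta$, our estimator attains the optimal uniform rate $(\log n/n)^{\alpha/(2\alpha+d)}+\varepsilon^{\alpha/(\alpha+(1-\beta)d)}$, which improves both of their exponents. Our main theorem determines the minimax risk up to a factor $1+o(1)$ for every dimension, every $\alpha\le1$, every $\beta<1$ and every sequence $\varepsilon\to0$. Its value depends on whether the outliers are chosen after seeing the inliers. We also determine the exact cost of not knowing the contamination, and the optimal dependence on $\varepsilon$ in every $L_q$-norm.

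**Keywords:** density estimation; robust statistics; exact minimax constant; adaptation

## 1 Introduction

Density estimators that tolerate outliers are used in anomaly detection (Kim and Scott, 2012) and in multiple testing, where the target is a null density (Liu and Gao, 2019).

One line of work modifies classical estimators. Kim and Scott (2012) and Vandermeulen and Scott (2014) reweight the kernel estimator. Humbert et al. (2022) take a median of kernel estimators, and Lovas and Tukora (2026) extend this to mixing sequences. Our starting point is the median of forests (MFRDE) of Wen, Betken and Huang (2025). For $\alpha$-Hölder densities in dimension $d$ and $\varepsilon n$ outliers with *outlier proportion exponent* $\beta$, their Theorem 3.7 bounds its uniform error by a multiple of
$$
(\log n)^{3/2}\Big(n^{-\frac{\alpha'}{d+2\alpha'}}+\varepsilon^{\frac{\alpha'}{(1-\beta)d+2(1+\beta)\alpha'}}\Big),\qquad \alpha':=\frac{1-2^{-\alpha}}{\log 2}<\alpha. \tag{1}
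$$
The tuning of MFRDE uses both $\varepsilon$ and $\beta$.

A second line of work studies minimax rates for i.i.d. data from Huber's mixture model. Chen et al. (2016) treat total variation loss, Liu and Gao (2019) pointwise loss, and Zhang and Ren (2023) $L_p$-loss over Nikol'skii classes. The last two papers also adapt to $\varepsilon$, and show that adaptation to $\varepsilon$ and the smoothness together is impossible. The results of Uppal et al. (2020) give, up to logarithms, the uniform contamination rates $\varepsilon^{\alpha/(\alpha+d)}$ for arbitrary outliers and $\varepsilon$ for outliers with a bounded density. These cases correspond to $\beta=0$ and $\beta=1$. For Hölder densities and $L_q$-loss with $1<q<\infty$, their upper and lower bounds differ by a power of $\varepsilon$.

Without outliers, the uniform risk is known together with its constant. See Korostelev (1993), Donoho (1994) and Bertin (2004) for Gaussian models, and Korostelev and Nussbaum (1999) for densities. We know of no such result for contaminated samples.

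To obtain one, we propose the *minimum of means for robust density estimation* (*MMRDE*). Adding outliers does not invalidate an upper confidence bound built from a nonnegative kernel, apart from a small change in normalization. The smallest of many such bounds therefore stays above the density, and it automatically selects the kernel best suited to the outliers nearby. We make three contributions.

*(i)* Under the assumptions behind (1), MMRDE has strictly larger exponents in both $1/n$ and $\varepsilon$, and these exponents are optimal. It also closes the $L_q$ gap of Uppal et al. (2020) for Hölder smoothness at most one.

*(ii)* For $\beta<1$ we find the exact asymptotic minimax uniform risk. This includes the regime in which sampling noise and contamination have the same order, where adversarial and oblivious outliers lead to different constants.

*(iii)* We find the exact trade-off between the risks on clean and on contaminated data. MMRDE attains it without any knowledge of the contamination.

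### 1.1 Notations

Let $\mathcal X:=[0,1]^d$; any other cube reduces to this one by scaling. Errors are measured on $\mathcal X$. Let $\mu$ be Lebesgue measure, $v_d$ the volume of the Euclidean unit ball, and $V_t$ the centered closed ball of *volume* $t$. Given a smoothness $\alpha\in(0,1]$, a Hölder constant $L$ and a density bound $M$, put
$$
a:=\alpha/d,\qquad \Lambda:=Lv_d^{-a},\qquad v(y):=v_d\|y\|^d,
$$
so that $L\|y\|^\alpha=\Lambda v(y)^a$. We identify a function $k$ on $[0,\infty)$ with the radial function $k\circ v$ on $\mathbb R^d$. This preserves integrals and $L_2$-norms. We further set
$$
\tau_n:=\Big(\frac{\log n}{n}\Big)^{\frac1{1+2a}},\quad r_n:=\tau_n^a,\quad \lambda_n:=\sqrt{\frac{2M\log n}{(1+2a)n}},\quad \rho_n^0:=\Lambda^{\frac1{1+2a}}\Big(\frac{(1+a)M\log n}{a^2n}\Big)^{\frac a{1+2a}}.
$$
Then $\rho_n^0\asymp r_n\asymp\lambda_n\tau_n^{-1/2}$ and $\log n/(n\tau_n)=r_n^2$. The constants in $\lesssim$ and $\asymp$ depend only on fixed parameters, and never on $n$ or $\varepsilon$ unless a regime for $\varepsilon$ has been specified. All $o(\cdot)$ terms are deterministic and uniform over the model. Throughout, $n$ is sufficiently large.

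## 2 Methodology

We observe $X_1,\dots,X_n\in\mathcal X$. As in Lecué and Lerasle (2020), the indices are split into unknown sets $\mathcal I$ of inliers and $\mathcal O$ of outliers. The split may be random. Given $\mathcal O$, the inliers are i.i.d. with density $f$. Points outside $\mathcal X$ would be recognizable as outliers and could be omitted from all sums below.

We call the outliers *adversarial* if they may depend arbitrarily on the inliers. We call them *oblivious* if, given $\mathcal O$, they are jointly independent of the inliers. In both cases they may depend on $f$ and on one another.

### 2.1 Means over Balls

Let $\ell:=\lceil\log\log n\rceil$. Partition $\mathcal X$ into $\lceil(\ell/\tau_n)^{1/d}\rceil^d$ congruent cubes. Let $\mathcal Z$ be the set of their centers, and let $z(x)$ be the center of the cube containing $x$. We use balls with volumes in
$$
\mathcal T:=\{(1+1/\ell)^{-i}:i=0,1,\dots\}\cap[\tau_n/\ell,1].
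$$
Write $K_t:=t^{-1}\mathbf 1_{V_t}$, and let $\mathcal K$ be the set of kernels
$$
K=\frac1\ell\sum_{i=1}^\ell K_{t_i}\quad\text{with}\quad t_1,\dots,t_\ell\in\mathcal T\quad\text{and}\quad \lambda_n\|K\|_2\le2\rho_n^0.
$$
For such a kernel, define
$$
f_{\mathrm D,K}(z):=\frac1n\sum_{i=1}^nK(X_i-z),\qquad \operatorname{bias}(K):=L\int K(y)\|y\|^\alpha dy=\frac{\Lambda}{(1+a)\ell}\sum_{i=1}^\ell t_i^a.
$$
Note that $|\mathcal Z|\asymp\ell/\tau_n$, $|\mathcal T|\lesssim\ell\log n$ and $|\mathcal K|\le|\mathcal T|^\ell=n^{o(1)}$.

### 2.2 The Minimum-of-Means Principle

We penalize each mean for its bias and its noise, and keep the smallest value:
$$
U(x):=\min_{K\in\mathcal K}\big\{f_{\mathrm D,K}(z(x))+\operatorname{bias}(K)+\lambda_n\|K\|_2\big\}. \tag{2}
$$
Minimizing upper confidence bounds over kernels is a device from multiscale confidence bands (Dümbgen, 2003). Since $U$ overestimates $f$, we shift it down by some $s\ge0$ and define
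$$
\hat f_s:=(U-s)_+\wedge M.
$$
The default estimator $\hat f:=\hat f_{\rho_n^0}$ uses no information about the outliers.

> **Algorithm 1: MMRDE**
>
> **Input:** the data; $\alpha,L,M$; a shift $s$, by default $\rho_n^0$.
> 1. Count the observations in $z+V_t$ for all $z\in\mathcal Z$ and $t\in\mathcal T$.
> 2. Compute $U$ from these counts by (2).
>
> **Output:** $\hat f_s$.

## 3 Theoretical Results

We first state the model. We then give the convergence rates, the exact risk and the cost of adaptation.

**Assumption 3.1 (Hölder Continuity).** The density $f$ lies in $\mathcal F(L,M)$, the class of densities on $\mathbb R^d$ that vanish outside $\mathcal X$, are bounded by $M$, and satisfy $|f(x)-f(y)|\le L\|x-y\|^\alpha$.

**Assumption 3.2 (Outlier Proportion Exponent).** For some $\varepsilon,\beta\in[0,1]$ and $c_U\ge1$, we have $|\mathcal O|\le\varepsilon n$, and each fixed ball $A$ satisfies
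$$
|\{i\in\mathcal O:X_i\in A\}|\le c_U\big(\varepsilon n\,\mu(A)^\beta\vee\log n\big) \tag{3}
$$
with probability at least $1-1/n$. If $\beta=0$, then (3) is automatic and we take $c_U=1$.

Assumption 3.1 of Wen, Betken and Huang (2025) implies this condition with $\varepsilon=|\mathcal O|/n$. We require it only for balls, and we treat $\varepsilon$ as an upper bound. All optimality statements refer to this model.

Let $\mathcal E$ be the event that (3) holds for all balls used in Algorithm 1. A union bound gives
$$
\mathrm P(\mathcal E^c)\le|\mathcal Z||\mathcal T|/n\lesssim\ell^2r_n^2=o(r_n). \tag{4}
$$
The proof of (1) uses (3) simultaneously over sets, on one event of probability $1-1/n$. Under that reading, $\mathrm P(\mathcal E^c)\le1/n$.

The next condition is needed only for lower bounds. It holds for any $M>1$ once $L$ is large enough.

**Assumption 3.3 (Attainable Height).** $M=\sup\{\|f\|_\infty:f\in\mathcal F(L',M),\ L'<L\}$.

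**Theorem 3.4 (Convergence Rates).** *Let Assumptions 3.1 and 3.2 hold, with adversarial outliers. For every $q\in[1,\infty]$,*
$$
\|\hat f-f\|_q\lesssim\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+d}}+\varepsilon^{\theta_q},\qquad \theta_q:=\frac{\alpha+(1-\beta)d/q}{\alpha+(1-\beta)d}, \tag{5}
$$
*with probability at least $1-1/n-\mathrm P(\mathcal E^c)$, and also in expectation. Under Assumption 3.3, every estimator has worst-case expected $L_q$-error $\gtrsim\varepsilon^{\theta_q}$, even for oblivious outliers. For $q=\infty$, the whole right-hand side of (5) is a lower bound.*

For $q=\infty$, both exponents in (5) exceed those in (1), for all $\alpha$, $\beta$ and $d$. For instance, $d=2$ and $\alpha=1$ give the following values.

| Exponent of | $1/n$ | $\varepsilon$ for $\beta=0$ | $\varepsilon$ for $\beta=1/2$ | $\varepsilon$ for $\beta=1$ |
|---|---|---|---|---|
| MFRDE, bound (1) | $0.21$ | $0.21$ | $0.23$ | $1/4$ |
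| MMRDE, bound (5) | $1/3$ | $1/3$ | $1/2$ | $1$ |

The expectation bound with $\beta=0$ also holds in Huber's model, as one sees by conditioning on $\mathcal O$ and using Jensen's inequality. In that model, Uppal et al. (2020, eq. (18)) place the contamination term between $\varepsilon^{(\alpha+d/q)/(\alpha+d)}$ and $\varepsilon^{\alpha/(\alpha+d-d/q)}$. Theorem 3.4 shows that the first order is correct on $\mathcal F(L,M)$.

We now define the exact risk. Let $\beta<1$. For $b>0$, put
$$
t_b:=\Big(\frac{(1+a)(1-\beta)b}{2a\Lambda}\Big)^{\frac1{1+a-\beta}},\qquad m_b(t):=2\Lambda(t\vee t_b)^a+\beta b\,(t\vee t_b)^{\beta-1}.
$$
For $b=0$, put $t_b:=0$ and $m_b(t):=2\Lambda t^a$. The function $m_b$ is continuous, nondecreasing and unbounded (see Appendix A.1). For $\lambda\ge0$, let $\Omega(\lambda,b)$ be the unique $\delta\ge m_b(0)$ such that
$$
\int_0^\infty\big(\delta-m_b(t)\big)_+^2\,dt=\lambda^2. \tag{6}
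$$
Direct calculation gives
$$
\Omega(2\lambda_n,0)=2\rho_n^0,\qquad \Omega(0,b)=\frac{2\Lambda(1+a-\beta)}{(1+a)(1-\beta)}\,t_b^a\asymp b^{\theta_\infty}. \tag{7}
$$
Define
$$
\rho_n^{\rm adv}:=\tfrac12\Omega(2\lambda_n,c_U\varepsilon),\qquad \rho_n^{\rm obl}:=\rho_n^0\vee\tfrac12\Omega\big((1+\sqrt\beta)\lambda_n,c_U\varepsilon\big).
$$
For an estimator $\check f$, let $R^{\rm adv}(\check f)$, $R^{\rm obl}(\check f)$ and $R^0(\check f)$ be the supremum of $\mathbb E\|\check f-f\|_\infty$ under Assumptions 3.1 and 3.2, with adversarial, oblivious and no outliers, respectively. Below, $(R,\rho_n)$ stands for either $(R^{\rm adv},\rho_n^{\rm adv})$ or $(R^{\rm obl},\rho_n^{\rm obl})$.

**Theorem 3.5 (Exact Minimax Risk).** *Let Assumption 3.3 hold, let $\beta\in[0,1)$, and let $\varepsilon=\varepsilon_n\to0$ at any speed. Then*
$$
\inf_{\check f}R(\check f)=(1+o(1))\rho_n,
$$
*and $\hat f_{\rho_n}$ attains this risk.*

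**Theorem 3.6 (Cost of Adaptation).** *Under the same assumptions, every estimator satisfies*
$$
R^0(\check f)+R(\check f)\ge(2-o(1))\rho_n. \tag{8}
$$
*Conversely, every sequence $s\in[\rho_n^0,\rho_n]$ gives*
$$
R^0(\hat f_s)\le(1+o(1))s,\qquad R(\hat f_s)\le(1+o(1))(2\rho_n-s).
$$

Thus the default estimator $\hat f$ is asymptotically minimax on clean data, where for $d=1$ its risk has the form found by Korostelev and Nussbaum (1999). Among estimators with this property it has the asymptotically smallest contaminated risk, namely $2\rho_n-\rho_n^0$. This holds simultaneously for all $\varepsilon\to0$, $\beta<1$ and $c_U$, and for both kinds of outliers. When contamination dominates, adaptation costs exactly a factor of two.

The two kinds of outliers separate at the critical level $\varepsilon=\zeta\tau_n^{1+a-\beta}$, with $\zeta>0$ fixed. Equation (6) gives $\Omega(\tau^{a+1/2}\lambda,\tau^{1+a-\beta}b)=\tau^a\Omega(\lambda,b)$, so the ratios of $\rho_n^0$, $\rho_n^{\rm obl}$ and $\rho_n^{\rm adv}$ do not depend on $n$. It also gives $\rho_n^{\rm adv}>\rho_n^{\rm obl}$ for every $\zeta>0$. For small $\zeta$, Lemma 4.3(b) below shows that $\rho_n^{\rm obl}=\rho_n^0$, so oblivious outliers then leave even the constant unchanged.

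**Example 3.7 (Lipschitz Densities).** Let $d=\alpha=1$, $\beta=0$ and $y:=\sqrt{L\varepsilon/2}$. Then $\rho_n^0=(LM\log n/n)^{1/3}$, and $\rho_n^{\rm adv}$ is the root $\rho\ge y$ of
$$
(\rho-y)^2(\rho+2y)=LM\log n/n.
$$
To obtain $\rho_n^{\rm obl}$, divide the right-hand side by four and take the larger of the root and $\rho_n^0$. Hence $\rho_n^{\rm obl}=\rho_n^0$ exactly when
$$
\varepsilon\le2\big(\tfrac12+\sin\tfrac\pi{18}\big)^2L^{-1/3}(M\log n/n)^{2/3}.
$$

## 4 Error Analysis

Section 4.1 proves the upper bounds and Section 4.2 the lower bounds. The lemmas are proved in the appendix.

### 4.1 Error Analysis for MMRDE

Write $f_{\mathrm D,K}(z)=\frac{|\mathcal I|}n(K*f)(z)+\xi_K(z)+\eta_K(z)$, with the *sample error* and the *outlier term*
$$
\xi_K(z):=\frac1n\sum_{i\in\mathcal I}\big(K(X_i-z)-(K*f)(z)\big),\qquad \eta_K(z):=\frac1n\sum_{i\in\mathcal O}K(X_i-z)\ge0.
$$
We have $|K*f-f|\le\operatorname{bias}(K)$ and $|f(x)-f(z(x))|\lesssim r_n\ell^{-a}$. With $z=z(x)$, definition (2) therefore gives
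$$
U(x)-f(x)\ge\min_{K\in\mathcal K}\big(\xi_K(z)+\lambda_n\|K\|_2\big)-\varepsilon M-o(r_n), \tag{9}
$$
and, for each $K\in\mathcal K$,
$$
U(x)-f(x)\le2\operatorname{bias}(K)+\lambda_n\|K\|_2+\xi_K(z)+\eta_K(z)+o(r_n). \tag{10}
$$

#### 4.1.1 Bounding the Sample Error Term

**Lemma 4.1.** *(a) With probability at least $1-1/n$, we have $\max_{z\in\mathcal Z,K\in\mathcal K}|\xi_K(z)|\lesssim r_n$.*

*(b) Let $\gamma\in[0,1]$. Let $\mathcal Z'\subset\mathcal Z$ be independent of the inliers given $\mathcal O$, with $|\mathcal Z'|\lesssim\ell^2\tau_n^{-\gamma}$. Then*
$$
\mathbb E\max_{z\in\mathcal Z',K\in\mathcal K}\big(|\xi_K(z)|-\sqrt\gamma\,\lambda_n\|K\|_2\big)_+=o(r_n).
$$

#### 4.1.2 Bounding the Outlier Term

For $K=\ell^{-1}\sum_iK_{t_i}$, put $\operatorname{out}(K):=\ell^{-1}\sum_it_i^{\beta-1}$.

**Lemma 4.2.** *Every $K\in\mathcal K$ satisfies $|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}\eta_K(z)\lesssim\varepsilon$. On $\mathcal E$, moreover, $\max_{z\in\mathcal Z}\eta_K(z)\le c_U\varepsilon\operatorname{out}(K)+o(r_n)$.*

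#### 4.1.3 Balancing the Error Terms

The next lemma splits a Hölder cone into a part $k$ that noise can hide and a part $u$ that outliers can supply. As in optimal recovery (Donoho, 1994), one function yields both the best kernel and the least favorable perturbation.

**Lemma 4.3.** *Let $\beta<1$ and $\delta=\Omega(\lambda,b)$, and put*
$$
\psi(t):=(\delta-2\Lambda t^a)_+,\qquad k:=(\delta-m_b)_+,\qquad u:=\psi-k.
$$

*(a) The functions $k$ and $u$ are nonnegative and nonincreasing. Moreover, $\|k\|_2=\lambda$ and $\int_Au\le b\mu(A)^\beta$ for every Borel set $A\subset\mathbb R^d$ of positive measure.*

*(b) We have $\Omega(\lambda,0)\vee\Omega(0,b)\le\Omega(\lambda,b)\le\Omega(\lambda,0)+\Omega(0,b)$.*

*(c) If $\lambda\in[\lambda_n,2\lambda_n]$ and $b\to0$, then some $K\in\mathcal K$ satisfies*
$$
2\operatorname{bias}(K)+\lambda\|K\|_2+b\operatorname{out}(K)\le(1+o(1))\delta.
$$

Suppose that $\beta<1$ and $\varepsilon\to0$. By (b) and (7), $\rho_n\asymp r_n+\varepsilon^{\theta_\infty}$, and hence $\varepsilon=o(\rho_n)$. When proving asymptotic statements, we may pass to a subsequence along which $\varepsilon/\tau_n^{1+a-\beta}\to\zeta\in[0,\infty]$. Part (b) then gives, in both models,
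$$
\rho_n\sim\rho_n^0\ \text{ if }\zeta=0,\qquad \rho_n\sim\tfrac12\Omega(0,c_U\varepsilon)\ \text{ if }\zeta=\infty. \tag{11}
$$

#### 4.1.4 Risk Bounds for MMRDE

**Proof of the upper bound in Theorem 3.4.** Let $t_*$ be the smallest element of $\mathcal T$ that is at least $(\lambda_n/(2\rho_n^0))^2$. Then $t_*\asymp\tau_n$, and $K_t\in\mathcal K$ for all $t\in\mathcal T$ with $t\ge t_*$.

Work on the intersection of $\mathcal E$ with the event in Lemma 4.1(a). By (9), $(f-U)_+\lesssim r_n+\varepsilon$. Let $\Phi:=(U-f-Cr_n)_+$ for a large constant $C$. We apply (10) and Lemma 4.2 with two kernels.

- The kernel $K_{t_*}$ gives $\Phi(x)\le\eta_{K_{t_*}}(z(x))$, so $\|\Phi\|_1\lesssim\varepsilon$.
- The kernel $K_t$, with $t$ the smallest element of $\mathcal T$ that is at least $t_*\vee\varepsilon^{1/(1+a-\beta)}$, gives $\|\Phi\|_\infty\lesssim\varepsilon^{\theta_\infty}$.

Since $\theta_q=1/q+(1-1/q)\theta_\infty\le1$, interpolation proves (5) for $U$. The shift adds at most $\rho_n^0$ to the error, and clipping to $[0,M]$ does not increase it. The bound in expectation follows from (4) and $|\hat f-f|\le M$. ∎

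**Proposition 4.4.** *Let $\beta<1$ and $\varepsilon\to0$. For every sequence $s\ge0$,*
$$
R(\hat f_s)\le\max\{s,2\rho_n-s\}+o(\rho_n).
$$

**Proof.** By (9) and Lemma 4.1(b) with $\mathcal Z'=\mathcal Z$ and $\gamma=1$, we have $U-f\ge-E_1$ on $\mathcal X$, for a random variable $E_1\ge0$ of mean $o(\rho_n)$. By (4), it remains to show that
$$
U-f\le2\rho_n+E_2\quad\text{on the event }\mathcal E, \tag{12}
$$
for another such variable $E_2$. Put $b:=c_U\varepsilon$.

For adversarial outliers, insert into (10) the kernel of Lemma 4.3(c) for $(2\lambda_n,b)$. Lemma 4.1(b) with $\gamma=1$ and Lemma 4.2 give (12). By (11), this also settles the oblivious case when $\zeta=\infty$.

Now let the outliers be oblivious and $\zeta<\infty$. Let $K^0$ and $K^1$ be the kernels of Lemma 4.3(c) for $(2\lambda_n,0)$ and $((1+\sqrt\beta)\lambda_n,b)$, respectively. The set
$$
\mathcal Z':=\{z\in\mathcal Z:\eta_{K^0}(z)>r_n/\ell\}
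$$
depends only on the outliers. Lemma 4.2 gives $|\mathcal Z'|\lesssim|\mathcal Z|\varepsilon\ell/r_n\lesssim\ell^2\tau_n^{-\beta}$.

If $z(x)\notin\mathcal Z'$, use $K^0$ in (10) and Lemma 4.1(b) with $\gamma=1$. The leading term is $2\rho_n^0$. If $z(x)\in\mathcal Z'$, use $K^1$, Lemma 4.2, and Lemma 4.1(b) with $\gamma=\beta$. The leading term is $\Omega((1+\sqrt\beta)\lambda_n,b)$. Both terms are at most $2\rho_n^{\rm obl}$, which proves (12). ∎

### 4.2 Error Analysis for Arbitrary Estimators

The lower bounds combine two known ideas: many separated cones (Korostelev, 1993), and outliers that make two distributions coincide (Chen et al., 2018; Liu and Gao, 2019). The difficulty is that the outliers can occupy only a few of the cones. The factor $1+\sqrt\beta$ arises as it does in exact support recovery (Butucea et al., 2018).

Fix $\kappa\in(0,1)$ and put $n':=n/\kappa$. Write $\bar g:=g/\int g$, and let $\mathrm{PP}(g)$ be the law of the Poisson process with intensity $n'g$.

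**Lemma 4.5.** *Under Assumption 3.3, there are $L_0<L$, $M_0\in[\kappa M,M)$ and $g_0\in\mathcal F(L_0,M_0)$ such that $g_0=M_0$ on a cube $W\subset\mathcal X$.*

Call a triple $(g,Y,Y')$ *admissible* if the following hold:

- $\bar g\in\mathcal F(L,M)$ and $Y\sim\mathrm{PP}(g)$;
- $Y'$ is a finite point process in $\mathcal X$ whose size $|Y'|$ is independent of $Y$;
- in each fixed ball, the number of points of $Y'$ obeys the bound in (3) with probability at least $1-1/n$.

Given an estimator $\check f$, let $\tilde f$ apply it to $n$ points drawn without replacement from an observed point process. If there are fewer than $n$ points, set $\tilde f:=0$.

**Lemma 4.6.** *For every admissible triple and every $c>0$,*
$$
\mathbb E\big[\|\tilde f(Y+Y')-\bar g\|_\infty\wedge c\big]\le R^{\rm adv}(\check f)+c\,\mathrm P\big(|Y|<n\text{ or }|Y'|>\varepsilon n\big).
$$
*One may replace $R^{\rm adv}$ by $R^{\rm obl}$ if $Y'$ is independent of $Y$, and by $R^0$ if $Y'$ is empty. The same holds for $L_q$-losses and their risks.*

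The next lemma is the standard truncated second moment bound; see Ingster and Suslina (2003).

**Lemma 4.7.** *Take $N$ independent draws from $P$, and replace one of them, chosen uniformly, by an independent draw from $Q\ll P$. For every $\Gamma>0$, the joint law changes in total variation by at most $\sqrt{\Gamma/N}+Q(dQ/dP>\Gamma)$.*

We also use Chernoff's bound. If $S$ is Poisson with mean at most $cx$, where $c<1$, then
$$
\mathrm P(S\ge x)\le\exp\big(-x(c-1-\log c)\big). \tag{13}
$$
For $c=e^{-2}$, the right-hand side is at most $e^{-x}$.

**Proposition 4.8.** *Under the assumptions of Theorem 3.5, inequality (8) holds uniformly over all estimators.*

**Proof.** Put $b:=c_U\varepsilon$. By (11) and $R^0\le R^{\rm obl}\le R^{\rm adv}$, it suffices to prove $R^0(\check f)+R(\check f)\ge(1-o(1))\delta$ in the following four cases. The last column defines an auxiliary parameter.

| Case | Regime | Outliers | $\delta$ | $\gamma$ |
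|---|---|---|---|---|
| A | any $\zeta$ | none | $\Omega(2\lambda_n,0)$ | $1$ |
| B | $0<\zeta<\infty$ | adversarial | $\Omega(2\lambda_n,b)$ | $1$ |
| C | $0<\zeta<\infty$ | oblivious | $\Omega((1+\sqrt\beta)\lambda_n,b)$ | $\beta$ |
| D | $\zeta=\infty$ | oblivious | $\Omega(0,b)$ | $0$ |

Let $\psi=k+u$ be the corresponding splitting from Lemma 4.3. Put $\phi:=\psi/2$ and $\vartheta:=1/(1+\sqrt\gamma)$. The support of $\psi$ is $V_T$, where $T:=(\delta/(2\Lambda))^{1/a}\to0$. In cases A–C,
$$
T\asymp\tau_n,\qquad\|\vartheta k\|_2=\lambda_n,\qquad\|(1-\vartheta)k\|_2=\sqrt\gamma\,\lambda_n. \tag{14}
$$

*Step 1: the densities.* Take $g_0$ and $W$ from Lemma 4.5. Divide $W$ into $N$ congruent subcubes with side $\Delta$ and centers $x_j$. Choose $N\asymp e^{-\sqrt{\log n}}/T$ in cases A–C, and $N=1$ in case D. Then $NT\to0$, so the radius $h$ of $V_T$ is $o(\Delta)$. In cases A–C we also have $\log N\sim\log n/(1+2a)$. We call the balls $x_j+V_T$ *sites*.

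A *profile* is a function with Hölder constant $L$ that vanishes outside $V_T$. Every profile is bounded by $Lh^\alpha=\delta/2$. The functions $\pm\phi$ are profiles. So is $\phi-k=(u-k)/2$, because $u$ and $k$ are both nonincreasing and sum to $2\phi$. For profiles $\varphi_1,\dots,\varphi_N$, consider
$$
g=g_0+\kappa^2\sum_{j=1}^N\varphi_j(\cdot-x_j). \tag{15}
$$

We bound its Hölder constant. If $\|x-y\|<\Delta/4$, then either both points lie in one subcube, where $g_0$ is constant, or neither lies in a site. If $\|x-y\|\ge\Delta/4$, the sum in (15) changes by at most $2Lh^\alpha=o(\|x-y\|^\alpha)$. Hence $g$ has Hölder constant at most $(L_0\vee\kappa^2L)+o(1)$.

Moreover, $0\le g\le M_0+o(1)$ and $\int g=1+O(NT\delta)=1+o(\delta)$. Therefore $\bar g\in\mathcal F(L,M)$, and $Y\sim\mathrm{PP}(g)$ satisfies $\mathrm P(|Y|<n)=o(1)$.

*Step 2: one process with two explanations.* Let $\sigma_1,\dots,\sigma_N$ be independent signs with $\mathrm P(\sigma_j=-1)=p$, where $p:=N^{\gamma-1}/2$ if $\gamma>0$ and $p:=0$ if $\gamma=0$. Let $J$ be an independent uniform index. Let $\sigma^\pm$ be $\sigma$ with its $J$-th entry set to $\pm1$.

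Let $g_\sigma$ be (15) with $\varphi_j=\sigma_j\phi$. In cases A and B, put $G_\sigma:=g_\sigma$. In cases C and D, let $G_\sigma$ be (15) with profile $\phi$ at the plus signs and profile $\phi-k=-\phi+u$ at the minus signs.

Given $(\sigma,J)$, let $Y^*\sim\mathrm{PP}(g^*)$, where $g^*$ is $G_\sigma$ with its $J$-th profile replaced by $\phi-\vartheta k$. We prove the following two claims, in which $\approx$ means total variation distance $o(1)$.

- **(I)** $(\sigma^+,Y^*)\approx(\sigma,Y)$, where $Y\sim\mathrm{PP}(G_\sigma)$ given $\sigma$.
- **(II)** $(\sigma^-,Y^*)\approx(\sigma',Y+Y')$ for a random sign vector $\sigma'$ with the following property. Given $\sigma'$, the triple $(g_{\sigma'},Y,Y')$ is admissible, its outliers are of the kind shown in the table, and $\mathrm P(|Y'|>\varepsilon n)=o(1)$.

These claims imply the proposition. At $x_J$, the densities $\bar G_{\sigma^+}$ and $\bar g_{\sigma^-}$ differ by at least a deterministic number $\delta'=(\kappa^2-o(1))\delta$. The triangle inequality, the two claims and Lemma 4.6 give
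$$
\delta'\le\mathbb E\big[\|\tilde f(Y^*)-\bar G_{\sigma^+}\|_\infty\wedge\delta'\big]+\mathbb E\big[\|\tilde f(Y^*)-\bar g_{\sigma^-}\|_\infty\wedge\delta'\big]\le R^0(\check f)+R(\check f)+o(\delta).
$$
It then remains to let $\kappa\uparrow1$.

*Step 3: likelihood ratios and claim (I).* In case D we have $k=0$ and $\sigma^+=\sigma$, so (I) holds exactly.

In cases A–C, let $P_\varphi$ be the Poisson law on $V_T$ with intensity $\nu_\varphi:=n'(M_0+\kappa^2\varphi)$. Suppose that $|\varphi|,|\varphi'|\le\delta$ and $\|\varphi-\varphi'\|_2^2=\gamma'\lambda_n^2$ for a fixed $\gamma'>0$. Under $P_{\varphi'}$, the variable $\log(dP_{\varphi'}/dP_\varphi)$ has mean
$$
\int\Big(\nu_{\varphi'}\log\frac{\nu_{\varphi'}}{\nu_\varphi}-\nu_{\varphi'}+\nu_\varphi\Big)=(1+o(1))\frac{n'\kappa^4\gamma'\lambda_n^2}{2M_0}\le(\kappa^2+o(1))\gamma'\log N,
$$
where we used $\delta\to0$. Its variance is $\int\nu_{\varphi'}\log^2(\nu_{\varphi'}/\nu_\varphi)=O(\log N)$. Chebyshev's inequality yields
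$$
P_{\varphi'}\big(dP_{\varphi'}/dP_\varphi>N^{\kappa\gamma'}\big)\to0. \tag{16}
$$

On the right-hand side of (I), the $N$ pairs consisting of $\sigma_j$ and the recentered points in site $j$ are i.i.d. The points outside the sites are independent of these pairs. The left-hand side arises by replacing the $J$-th pair with the sign $+1$ and a draw from $P_{\phi-\vartheta k}$. By (14), (16) and $p\le1/2$, Lemma 4.7 with $\Gamma=2N^\kappa$ proves (I).

*Step 4: the outliers in claim (II).*

In cases A and B, let $Y^\circ$ be defined like $Y^*$, but with $-\phi+k/2$ at site $J$. Let $Y''\sim\mathrm{PP}(\kappa^2u)$ be independent of everything else; it is empty in case A. Since
$$
-\phi+k/2+u=\phi-k/2,
$$
the pair $(\sigma^-,Y^\circ+(x_J+Y''))$ has the same law as $(\sigma^-,Y^*)$. Here $x_J+Y''$ denotes the translate of $Y''$. Since $p=1/2$ and $\|k/2\|_2=\lambda_n$, the argument of Step 3 shows that $(\sigma^-,Y^\circ)\approx(\sigma,Y)$, where $Y\sim\mathrm{PP}(g_\sigma)$.

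Let $\pi$ be the conditional law of $J$ given $(\sigma^-,Y^\circ)$. The adversary draws $J'$ from $\pi(\cdot\mid\sigma,Y)$ and adds $Y':=x_{J'}+Y''$. Applying the same Markov kernel to two laws does not increase their distance, so $(\sigma^-,Y^*)\approx(\sigma,Y+Y')$. The size $|Y'|=|Y''|$ is independent of $Y$.

In case D, and in case C with $\beta=0$, we have $\vartheta=1$, and $\sigma':=\sigma^-$ has its only minus sign at $J$. Given $\sigma'$, the process $Y^*$ is exactly the sum of independent processes $Y\sim\mathrm{PP}(g_{\sigma'})$ and $Y'\sim\mathrm{PP}(\kappa^2u(\cdot-x_J))$.

In case C with $\beta>0$, repeat Step 3 with the sign $-1$. The profiles $\phi-\vartheta k$ and $\phi-k$ are at $L_2$-distance $\sqrt\beta\lambda_n$. We may therefore take $\Gamma=p^{-1}N^{\kappa\beta}=2N^{1-(1-\kappa)\beta}=o(N)$. This gives $(\sigma^-,Y^*)\approx(\sigma,Y+Y')$, where, given $\sigma$, the processes
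$$
Y\sim\mathrm{PP}(g_\sigma),\qquad Y'\sim\mathrm{PP}\Big(\kappa^2\sum_{j:\sigma_j=-1}u(\cdot-x_j)\Big)
$$
are independent.

In this last case we discard a few sign vectors. The subcubes form at most $N^2$ rectangular boxes. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every box of $i$ subcubes contains at most $2pi+C\log n$ minus signs. We let $\sigma'$ be $\sigma$ conditioned on this event, which changes the law by $o(1)$.

*Step 5: admissibility in cases B–D.* Given $\sigma'$, and also $J'$ in case B, the process $Y'$ is Poisson with intensity $\kappa n\tilde u$. Here $\tilde u\le\delta$ is a sum of disjointly supported translates of $u$. We first check that
$$
\int_A\tilde u\le b\mu(A)^\beta\ \text{ for every ball }A,\qquad\int\tilde u\le\varepsilon. \tag{17}
$$

For a single translate, the first bound is Lemma 4.3(a). The second follows from $\int u\le bT^\beta$, because $b=\varepsilon$ if $\beta=0$, and $T^\beta\to0$ otherwise.

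Several translates occur only in case C with $\beta>0$. There, Lemma 4.3(a) covers every ball that meets at most one site. A ball $A$ that meets two sites has $\mu(A)\gtrsim1/N$. The sites it meets lie in a box of $\lesssim N(\mu(A)\wedge1)\le N\mu(A)^\beta$ subcubes. Hence
$$
\int_A\tilde u\lesssim bT^\beta\big(N^\beta\mu(A)^\beta+\log n\big)\lesssim b\mu(A)^\beta(NT)^\beta\log n=o\big(b\mu(A)^\beta\big).
$$
Taking a fixed ball $A\supset W$ gives $\int\tilde u=o(\varepsilon)$. This proves (17). Since $\varepsilon n\to\infty$ and $\kappa<1$, it follows that $\mathrm P(|Y'|>\varepsilon n)=o(1)$.

Finally, we verify (3). In cases B–D we have $\delta\asymp bT^{\beta-1}$ and $nbT^\beta\gtrsim n\tau_n^{1+a}=\log n/r_n$. Let $x:=nb\mu(A)^\beta\vee c_U\log n$, and fix a small constant $c>0$.

- If $\mu(A)\le cT$, the count in $A$ has mean at most $n\delta\mu(A)\lesssim c^{1-\beta}x$. For small $c$ this is at most $e^{-2}x$.
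- If $\mu(A)>cT$, the mean is at most $\kappa x$ by (17), and $x/\log n\to\infty$ uniformly in $A$.

In both situations, (13) bounds the probability of exceeding $x$ by $1/n$. This proves (II). ∎

In cases B and D, Step 5 applies to every fixed Borel set. The adversarial constant is therefore unchanged if (3) is required for each such set.

**Proof of Theorems 3.5 and 3.6.** Proposition 4.8 is inequality (8). Since $R^0\le R$, it implies $R(\check f)\ge(1-o(1))\rho_n$ for all estimators. The upper bounds on $R$ follow from Proposition 4.4. Those on $R^0$ follow from the same proposition with $\varepsilon=0$. ∎

**Proof of the lower bound in Theorem 3.4.** For $q=\infty$, the term $r_n$ follows from Theorem 3.5 with $\varepsilon=0$.

For the other term, let $\varepsilon>0$ and $\kappa=1/2$, and take $g_0$ and $W$ from Lemma 4.5. Put $T:=\varepsilon^{1/(1+a-\beta)}$, and divide $W$ into $N:=\lceil T^{-\beta/d}\rceil^d$ subcubes with centers $x_j$. Since $NT\le2^d$, there is a constant $c_1\in(0,1]$ such that each ball $x_j+V_{c_1T}$ fits into its subcube. For a small constant $c>0$, set
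$$
u(x):=c\sum_{j=1}^N\big((c_1T)^a-v(x-x_j)^a\big)_+.
$$
This function has Hölder constant $cv_d^a$ and is bounded by $cT^a$. Hence $\overline{g_0+u}\in\mathcal F(L,M)$. Also, $\int u\lesssim c\varepsilon$.

Every ball $A$ satisfies $\int_Au\lesssim c\varepsilon\mu(A)^\beta$. For $\mu(A)\le T$, this follows from $u\le cT^a$. A larger ball meets $\lesssim1+N(\mu(A)\wedge1)\lesssim T^{-\beta}\mu(A)^\beta$ subcubes, each carrying mass $\lesssim cT^{1+a}$.

Take independent processes $Y\sim\mathrm{PP}(g_0)$ and $Y'\sim\mathrm{PP}(u)$. For small $c$, the triple $(g_0,Y,Y')$ is admissible by (13), and Markov's inequality gives $\mathrm P(|Y'|>\varepsilon n)\le1/4$. The sum $Y+Y'$ is also an uncontaminated process with law $\mathrm{PP}(g_0+u)$. By Lemma 4.6 and the triangle inequality, the worst-case $L_q$-risk is $\gtrsim\|\overline{g_0+u}-g_0\|_q$.

On $W$, this difference equals $(u-M_0\int u)/(1+\int u)$. On each of the $N$ balls, $u$ differs from any given constant by $\gtrsim T^a$ on a set of measure $\gtrsim T$. The norm is therefore $\gtrsim T^a(NT)^{1/q}\ge\varepsilon^{\theta_q}$. ∎

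## 5 Conclusion

A penalized minimum of local means attains the optimal uniform rate under the outlier proportion exponent. For $\beta<1$, shifts of this one statistic attain the exact minimax risk and the whole trade-off between clean and contaminated performance.

Some questions remain. For $\beta=1$ we obtain the rate but not the constant. For $q<\infty$ we do not claim that the logarithm in (5) is necessary. MMRDE requires $\alpha$, $L$ and $M$, although upper bounds on $L$ and $M$ suffice for the rates, and its output need not integrate to one. Smoothness above one would need a different construction.

## Appendix A Proofs

### A.1 Proofs Related to Section 4.1

**Proof of Lemma 4.1.** Condition on $\mathcal O$ and $\mathcal Z'$, and assume that $\mathcal Z'$ is nonempty. Then $\xi_K(z)$ is a sum of independent centered variables bounded by $\ell/(n\tau_n)$. Their total variance is at most $M\|K\|_2^2/n$. Put
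$$
\Xi:=\log(2|\mathcal Z'||\mathcal K|)\le\Big(\frac\gamma{1+2a}+o(1)\Big)\log n.
$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, all $z\in\mathcal Z'$ and $K\in\mathcal K$ satisfy
$$
|\xi_K(z)|\le\sqrt{\frac{2M(\Xi+x)}n}\,\|K\|_2+\frac{\ell(\Xi+x)}{n\tau_n}.
$$
Since $\lambda_n\|K\|_2\lesssim r_n$, the right-hand side is at most
$$
\sqrt\gamma\,\lambda_n\|K\|_2+o(r_n)+Cr_n\sqrt{\frac x{\log n}}+\frac{\ell r_n^2x}{\log n}.
$$
Taking $\mathcal Z'=\mathcal Z$, $\gamma=1$ and $x=\log n$ gives (a). Integrating the tail bound gives (b). ∎

**Proof of Lemma 4.2.** A ball of volume $t\ge\tau_n/\ell\ge1/|\mathcal Z|$ contains $\lesssim t|\mathcal Z|$ points of $\mathcal Z$. Hence $\sum_{z\in\mathcal Z}K(x-z)\lesssim|\mathcal Z|$ for all $x$. Summing over the outliers proves the first claim.

On $\mathcal E$, every $t\in\mathcal T$ satisfies
$$
\eta_{K_t}(z)\le c_U\varepsilon t^{\beta-1}+\frac{c_U\log n}{nt}\le c_U\varepsilon t^{\beta-1}+c_U\ell r_n^2.
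$$
Averaging over $t_1,\dots,t_\ell$ proves the second claim. ∎

**Proof of Lemma 4.3.** Put $H(t):=\frac{2\Lambda}{1+a}t^a+bt^{\beta-1}$, so that
$$
tH'(t)=\frac{2a\Lambda}{1+a}t^a-(1-\beta)bt^{\beta-1}.
$$
For $b>0$, the function $H$ is thus minimal at $t_b$, and $m_b=H(t_b)$ on $[0,t_b]$. For $t>t_b$ we have $m_b=(tH)'$ and
$$
tm_b'(t)=2a\Lambda t^a-\beta(1-\beta)bt^{\beta-1}>tH'(t)>0.
$$
Hence $m_b$ is nondecreasing, and
$$
\int_0^tm_b\le tH(t),\quad\text{with equality for }t\ge t_b. \tag{18}
$$
For $b=0$, these two conclusions are immediate.

(a) The claims about $k$ follow from this monotonicity and (6). The function $w(t):=m_b(t)-2\Lambda t^a$ is continuous, decreases on $[0,t_b]$, and equals $\beta bt^{\beta-1}$ afterwards. It is therefore nonnegative and nonincreasing. The same is true of $u=\psi\wedge w$. By rearrangement and (18),
$$
\int_Au\le\int_0^{\mu(A)}w\le b\mu(A)^\beta.
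$$

(b) By definition, $\delta\ge m_b(0)=\Omega(0,b)$. Since $0\le w\le w(0)$, we have
$$
2\Lambda t^a\le m_b(t)\le\Omega(0,b)+2\Lambda t^a.
$$
Inserting these bounds into (6) gives $\delta\ge\Omega(\lambda,0)$ and $\delta-\Omega(0,b)\le\Omega(\lambda,0)$.

(c) Let $K^*:=k/\int k$ and $T:=(\delta/(2\Lambda))^{1/a}$. By (b), $T\to0$. We can write $K^*=\int K_t\,\nu(dt)$, where $\nu(dt):=-tk'(t)\,dt/\int k$ is a probability measure on $[t_b,T]$. On the support of $k$ we have $m_b=\delta-k$. The equality in (18) therefore gives
$$
\int H\,d\nu=\int K^*m_b=\delta-\frac{\lambda^2}{\int k}=\delta-\lambda\|K^*\|_2. \tag{19}
$$
By (b) and (7), we also have
$$
\lambda_n\|K^*\|_2\le\frac{\int k^2}{\int k}\le k(0)=\delta-\Omega(0,b)\le2\rho_n^0. \tag{20}
$$

It remains to discretize $\nu$. Let $t_i$ be the smallest element of $\mathcal T$ that is at least the $(i/\ell)$-quantile of $\nu$, and put $K:=\ell^{-1}\sum_{i=1}^\ell K_{t_i}$. The empirical distribution of the $t_i$ stochastically dominates $\nu$. Both $t^{\beta-1}$ and $\langle K_t,K_{t'}\rangle=1/(t\vee t')$ are nonincreasing in their arguments. Hence
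$$
\operatorname{out}(K)\le\int t^{\beta-1}d\nu,\qquad\|K\|_2\le\|K^*\|_2.
$$
In particular, $K\in\mathcal K$ by (20). Since $T^a\asymp\delta\gtrsim\tau_n^a$, we further have
$$
\frac1\ell\sum_{i=1}^\ell t_i^a\le\Big(1+\frac1\ell\Big)\Big(\int t^ad\nu+\frac{T^a}\ell+\Big(\frac{\tau_n}\ell\Big)^a\Big)=\int t^ad\nu+o(\delta).
$$
Combining these three bounds with (19) proves (c). ∎

### A.2 Proofs Related to Section 4.2

**Proof of Lemma 4.5.** Choose $L'<L$ and $f_*\in\mathcal F(L',M)$ with $\|f_*\|_\infty>\kappa M$. For $y\in(\kappa M,\|f_*\|_\infty)$, put $I:=\int(f_*\wedge y)$. Then $y/\|f_*\|_\infty<I\le1$. The first inequality is strict because $0<f_*<\|f_*\|_\infty$ on a nonempty open set.

Let $g_0:=(f_*\wedge y)/I$. Its maximum is $M_0:=y/I\in[\kappa M,M)$, and it takes this value on the open set $\{f_*>y\}$, which contains a cube. It has Hölder constant $L_0:=L'/I$, which is below $L$ when $y$ is close to $\|f_*\|_\infty$. ∎

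**Proof of Lemma 4.6.** List the points of $Y$ in random order, followed by those of $Y'$. Draw $n$ positions of this list without replacement, and declare the selected points of $Y'$ to be the outliers. On the exceptional event $\{|Y|<n\text{ or }|Y'|>\varepsilon n\}$, use $n$ fresh draws from $\bar g$ instead, with no outliers.

The set $\mathcal O$ is determined by $|Y|$, $|Y'|$ and the selected positions. Given these, the inliers are i.i.d. with density $\bar g$, because $|Y'|$ is independent of $Y$. There are at most $\varepsilon n$ outliers, and they inherit (3) from $Y'$. If $Y'$ is independent of $Y$, the inliers remain i.i.d. after conditioning also on $Y'$, so the outliers are oblivious.

The constructed sample therefore belongs to the stated model. Outside the exceptional event it coincides with the sample used by $\tilde f$. On that event, the truncated loss is at most $c$. ∎

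**Proof of Lemma 4.7.** Let $\mathcal L:=dQ/dP$, and let $\omega_1,\dots,\omega_N$ be i.i.d. from $P$. The total variation distance equals
$$
\frac12\,\mathbb E\Big|\frac1N\sum_{j=1}^N\mathcal L(\omega_j)-1\Big|.
$$
Split $\mathcal L$ into $\mathcal L\mathbf 1\{\mathcal L\le\Gamma\}$ and $\mathcal L\mathbf 1\{\mathcal L>\Gamma\}$, and center both parts. The first part has variance at most $\Gamma$, so its average has mean absolute value at most $\sqrt{\Gamma/N}$. The average of the second part has mean absolute value at most $2Q(\mathcal L>\Gamma)$. ∎
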